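# When losing outcomes helps: information in the Heckman selection-contaminated normal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heckman selection model is the standard tool for regression when outcomes are missing for reasons related to their values. With normal errors, such missingness never improves precision. The model has recently been extended to contaminated normal errors, which accommodate both outliers and inliers. This paper asks whether the selected sample can then be more informative about the regression coefficients than the complete sample of outcomes from the same units. It can, even when all other parameters are unknown. For normal scale mixture errors, we prove that selection at most doubles the efficient information. The constant 2 is sharp in the contaminated normal model, where it can be approached only with inliers. We determine exactly which correlations and degrees of contamination permit a gain. We also find the sharp threshold at which rare inliers change the rate of convergence. Selection can lower this threshold. Hence, for every $r\in(1/2,1)$, there are sequences of models whose local minimax error has exponent $1/2$ with all outcomes recorded and exponent $r$ after selection.

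**Keywords:** Efficient information · Heckman selection model · Inliers · Minimax rate · Multivariate contaminated normal

## 1 Introduction

Samples in which the outcome is recorded for only some units are common in economics, medicine and survey research. The selection model of Heckman (1979), with bivariate normal errors (SLn), corrects the resulting bias. The correction can be costly: without covariates, the error in estimating the mean can be of order $n^{-1/6}$ (Lee and Chesher, 1986; Rotnitzky et al., 2000). It seems evident that an analyst would rather have had all the outcomes.

Heavy-tailed residuals have led to other error laws. Marchenko and Genton (2012) used the Student's $t$ distribution (SLt), and Lim, Ordoñez, Punzo and Lachos (2024) used the contaminated normal distribution of Tukey (1960) (SLcn). In the SLcn model, one hidden label sets the scale of both equations. The parameter space admits inliers, a minority with small errors, as well as outliers. Lim et al. note that the label can be predicted even for a unit whose outcome is missing.

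The selection mechanism therefore responds to the label. If the selection index is positive, a unit with small errors nearly always clears the threshold, whereas a unit with large errors fails up to half of the time. Selection removes noisy observations that the analyst could not have recognized. Can this outweigh the loss of data and the cost of correcting the bias, and if so by how much?

Related comparisons have been made. Bayarri and DeGroot (1987) and Di Tillio et al. (2021) show that a selected sample can beat a random sample with the same number of *recorded* values. Here it must beat the larger sample from which it was taken. Meng and Xie (2014) show that more data can harm an inefficient estimator, whereas we compare optimal procedures. The closest phenomenon is due to Ahfock and McLachlan (2020): partially labelled data can give a better classifier than fully labelled data. In their model, the probability of a missing label given the observed features involves the target parameter. Here the probability of selection given the covariates does not.

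Inliers have also been studied without selection. Arias-Castro and Huang (2018) give the boundary for detecting them around a known center. Chierichetti et al. (2014), Pensia et al. (2022) and Compton and Valiant (2024) use observations of small variance to estimate a common mean, the last obtaining optimal rates up to logarithmic factors. We borrow from this literature the idea of searching for a tight cluster near a preliminary estimate. Our comparison, however, depends on the exact constant in front of the logarithm.

In this article, we show that selection at most doubles the information (Theorem 1), determine when a gain is possible (Theorem 2), and show that the factor 2 is sharp (Theorem 3). We then find the exact thresholds at which each sample attains a rate faster than root-$n$ (Theorem 4). To our knowledge, it was not previously known that a gain can occur in a Heckman model.

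Section 2 defines the two samples, and Section 3 collects what is needed about the SLn model. The main results are in Section 4, with examples in Section 5 and conclusions in Section 6. All proofs are in Appendix A.

## 2 Background

We write $\phi$ and $\Phi$ for the standard normal pdf and cdf, and $\lambda=\phi/\Phi$ for the inverse Mills ratio. The squared Hellinger distance is $H^2$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The letter $K$ denotes finite constants that may change from line to line.

### 2.1 The selected and complete samples

Independent units follow

$$
Y_1=x^\top\beta+\epsilon_1,\qquad C=I(w^\top\gamma+\epsilon_2>0),\qquad
\epsilon=(\epsilon_1,\epsilon_2)^\top=U^{-1/2}Z,
$$

where

$$
Z\sim \mathrm N_2(0,\Sigma),\qquad \Sigma=\begin{pmatrix}\sigma^2&\rho\sigma\\ \rho\sigma&1\end{pmatrix},\qquad |\rho|<1 .
$$

Here $w$, $U$ and $Z$ are independent, $U>0$ and $\mathrm E[U^2]<\infty$. The law of $U$ may contain further unknown parameters. The SLn model has $U=1$, the SLt model has a gamma distributed $U$, and slash errors have a beta distributed $U$. In the SLcn model, $U=\nu_2$ with probability $\nu_1$ and $U=1$ otherwise, with $\nu_1,\nu_2\in(0,1)$. It describes outliers if $\nu_1\le 1/2$ and inliers if $\nu_1>1/2$.

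Throughout, $w$ is bounded, $\mathrm E[ww^\top]$ is nonsingular, and $x\in\mathbb R^p$ is a subvector of $w$. The last assumption holds in the simulations and both applications of Lim et al. (2024). It allows an exclusion restriction without requiring one, and it rules out the cross-equation restrictions behind the efficiency gains of Zellner (1962).

The *complete sample* records $(w,Y_1)$ for $n$ units. The *selected sample* records $\mathcal S=(w,C,CY_1)$ for the same units. Since $C$ is not a function of $(w,Y_1)$, the missing information principle (Orchard and Woodbury, 1972) does not order the two.

### 2.2 Efficient information

Let $S_\beta$ be the score for $\beta$ from one unit. The efficient information $\mathcal I$ is defined by

$$
a^\top\mathcal I a=\min_S \mathrm E[(a^\top S_\beta-S)^2],\qquad a\in\mathbb R^p,
$$

where $S$ ranges over linear combinations of the scores for all other parameters. When the full information matrix is nonsingular, $\mathcal I^{-1}$ is the asymptotic covariance of an efficient estimator of $\beta$. We write $\mathcal I_c$ for the complete sample and $\mathcal I_s$ for the selected one. We say that *selection helps* if $a^\top\mathcal I_sa>a^\top\mathcal I_ca$ for some $a$.

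Let $f$ be the pdf of $\epsilon_1$, and put $\psi=-f'/f$ and $\bar u(e)=\mathrm E[U\mid\epsilon_1=e]$. Differentiation gives

$$
\psi(e)=\frac{e\,\bar u(e)}{\sigma^2},\qquad
\psi'(e)=\frac{\bar u(e)}{\sigma^2}-\frac{e^2\,\mathrm{Var}(U\mid\epsilon_1=e)}{\sigma^4}. \tag{1}
$$

Inside expectations, $\psi$ stands for $\psi(\epsilon_1)$. Put $J=\mathrm E[\psi^2]=\mathrm E[\psi']$. The other complete-sample scores are even in $\epsilon_1$, so

$$
\mathcal I_c=J\,\mathrm E[xx^\top].
$$

Observed scores are conditional expectations of the scores for the latent data (Bickel et al., 1993, Appendix A.5). Thus, with $(L_1,L_2)^\top=U\Sigma^{-1}\epsilon$, the selected sample has

$$
S_\beta=x\,\mathrm E[L_1\mid\mathcal S],\qquad S_\gamma=w\,\mathrm E[L_2\mid\mathcal S]. \tag{2}
$$

## 3 The Heckman model with normal errors

The SLn model will describe the typical units in a population with rare inliers. For these units we write $(\delta,\omega)$ in place of $(\gamma,\sigma)$, and put $\theta=(\beta,\delta,\omega,\rho)$, $t=w^\top\delta$ and $e=y-x^\top\beta$. Let $Q_{\theta,s}$ be the law of $\mathcal S$ when both normal errors are multiplied by $s\in(0,1]$. Its density given $w$ is

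$$
g_{\theta,s}=\begin{cases}(\omega s)^{-1}\phi(z)\Phi(\zeta),&C=1,\\ \Phi(-t/s),&C=0,\end{cases}
\qquad z=\frac{e}{\omega s},\quad \zeta=\frac{t/s+\rho z}{\sqrt{1-\rho^2}}. \tag{3}
$$

We drop the subscript $s$ when $s=1$. Two cases are distinguished:

- *Regular case:* $\rho\ne0$, or $\lambda(t)$ is not almost surely a linear function of $x$. Put $\alpha=1/2$.
- *Singular case:* $x=w=1$ and $\rho=0$. Put $\alpha=1/6$.

The next proposition states the known rates of the SLn model (Rotnitzky et al., 2000) in the form needed later.

**Proposition 1.** *Let $\theta_0$ be regular or singular.*

*(i) There is an estimator $\tilde\beta$ such that $\tilde\beta-\beta=O_P(n^{-\alpha})$ under sampling from $(1-\eta)Q_\theta+\eta Q_{\theta,s}$. This holds uniformly over $\theta$ in a neighborhood of $\theta_0$, $\eta\le n^{-1/2}$ and $s\le1$.*

*(ii) For small $u\in\mathbb R^p$ there are parameters $\theta(u)=(\beta_0+u,\delta_0,\omega(u),\rho(u))$, tending to $\theta_0$ as $u\to0$, with $H^2(Q_{\theta(u)},Q_{\theta_0})=O(\|u\|^{1/\alpha})$.*

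## 4 Information in the Heckman selection-contaminated normal model

### 4.1 An upper bound

**Theorem 1.** *For every model in Section 2.1,*

$$
\mathcal I_s\preceq 2\,\mathcal I_c .
$$

*The constant can be replaced by $1$ in the SLn model, and by $8/5$ in the SLcn model with $\nu_1\le1/2$.*

The constant 2 arises because a unit of arbitrarily large scale is still selected with probability about one half. We do not claim that $8/5$ is sharp. It shows that outliers cannot produce a factor near 2.

### 4.2 When selection helps

Gains already occur in the *two-arm design*. In it, $x=w=(1,D)^\top$, the treatment $D$ equals $\pm1$ with equal probabilities, and $\gamma=(\gamma_0,0)^\top$. The analyst does not know that the second entry of $\gamma$ is zero. Let $J_s$ be the efficient information for the coefficient of $D$ in the selected sample. Its complete-sample counterpart is $J$.

**Proposition 2.** *In the two-arm design, with $\mu=\mathrm E[\psi\mid\epsilon_2=-\gamma_0]$,*

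$$
J_s-J\ \ge\ P(C=0)\left\{\mathrm E[\psi^2-2\psi'\mid C=0]-\mu^2\right\}. \tag{4}
$$

**Theorem 2.**

*(i) Fix $\rho$ and $\nu_2$ in the SLcn model. Selection helps for some $\nu_1$, $\gamma$ and covariate distribution if and only if $\rho\neq0$ or $\nu_2<1/2$.*

*(ii) Suppose that $\rho=0$ and that $P(U<u)>0$ for every $u>0$. Then $J_s>J$ in the two-arm design for all sufficiently large $\gamma_0$.*

Part (ii) covers Student's $t$ and slash errors with any degrees of freedom.

### 4.3 Inliers and the sharpness of the bound

We now express the SLcn model on the scale of its wider component:

$$
\eta=1-\nu_1,\qquad s=\sqrt{\nu_2},\qquad \omega=\sigma/s,\qquad \delta=s\gamma .
$$

The law of $\mathcal S$ becomes $(1-\eta)Q_\theta+\eta Q_{\theta,s}$, where $\eta$ is the proportion of inliers and $s$ is their relative scale. Define

$$
\Gamma(w)=\frac{I(t>0)}{\Phi\big(t/\sqrt{1-\rho^2}\big)},\qquad G=\mathrm E[\Gamma(w)]<2. \tag{5}
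$$

The numerator is the limiting probability that an inlier is selected. The denominator is the probability that a typical unit lying on the regression surface is selected.

***Condition 1.*** $P(t>0)>0$, and $P(|t|\le u)\le Ku$ for all $u>0$.

**Theorem 3.** *Fix $\theta$ satisfying Condition 1. If $s\to0$, $\eta/s\to0$ and $\eta/s^{3/2}\to\infty$, then*

$$
\frac{2\sqrt2\,\omega^2s^3}{\eta^2}\,\mathcal I_c\to\mathrm E[xx^\top],\qquad
\frac{2\sqrt2\,\omega^2s^3}{\eta^2}\,\mathcal I_s\to\mathrm E[\Gamma(w)\,xx^\top].
$$

*In particular, the constant $2$ in Theorem 1 is the best possible, for every $\rho$.*

For the last statement, take a design with an intercept and let $t$ be a small positive constant, so that $\Gamma$ is close to 2. Nearly half of the outcomes are then lost, and the asymptotic variance of every coefficient, including the intercept, is nearly halved.

In this regime the posterior probability of being an inlier tends to zero uniformly. The detection rule of Lim et al. (2024), evaluated at the true parameters, flags no unit, although the inliers supply almost all of the information.

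### 4.4 Rates of convergence

The inliers form a narrow peak that must be located before it can be used. The critical scaling is

$$
s=n^{-r},\qquad \frac{n\eta^2}{2\sqrt2\,s}=b\log n,\qquad \tfrac12<r<1,\quad b>0 . \tag{6}
$$

Let $\vartheta=(\theta,b,r)$. The *local minimax exponent* at $\vartheta_0$ is the supremum of those $c$ for which there are a fixed neighborhood $\mathcal N$ of $\vartheta_0$ and estimators $\hat\beta_n$ with

$$
\sup_{\vartheta\in\mathcal N}P_\vartheta\big(\|\hat\beta_n-\beta\|>n^{-c}\big)\to0 .
$$

The estimators may depend on $\mathcal N$, but every parameter is unknown within it. We write $\kappa_c$ and $\kappa_s$ for the exponents of the complete and selected samples.

***Condition 2.*** For some $d>0$, $P(|a^\top x|\le u)\le Ku^d$ for all unit vectors $a$ and all $u>0$.

This holds if $x=1$, or if $x$ consists of an intercept and covariates with a bounded joint density.

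**Theorem 4.** *Let $\theta$ be regular or singular, and assume Conditions 1 and 2. Then, at $(\theta,b,r)$,*

$$
\kappa_c=\begin{cases}r,& b>p\,(r-\tfrac12),\\[2pt] \tfrac12,& b<p\,(r-\tfrac12),\end{cases}
\qquad\qquad
\kappa_s=\begin{cases}r,& Gb>p\,(r-\alpha),\\[2pt] \alpha,& Gb<p\,(r-\alpha).\end{cases}
$$

*In particular, in the regular case with $G>1$, we have $\kappa_c=1/2$ and $\kappa_s=r$ whenever*

$$
p\,(r-\tfrac12)/G<b<p\,(r-\tfrac12).
$$

The typical units leave about $n^{p(r-\alpha)}$ possible positions for the peak, and the true position earns a log-likelihood ratio of about $Gb\log n$. The threshold is where these two quantities balance.

In the singular case, $G=1/\Phi(t)$, and selection enlarges the search region as well as strengthening the signal. The selected sample has the lower threshold exactly when $\Phi(t)<(r-1/2)/(r-1/6)$. This happens for some $r<1$ if and only if the limiting missing rate lies strictly between 40% and 50%.

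## 5 Numerical examples

The following values come from the formulas above, without simulation.

### 5.1 Mild outliers

Take the two-arm design with $\sigma=1$, $\rho=0$ and $\nu_1=\nu_2=0.1$, the contamination simulated by Lim et al. (2024). Integration by parts gives

$$
\mathrm E[\psi^2-2\psi'\mid U=u]=\mathrm E[(\psi-u\epsilon_1)^2\mid U=u]-u .
$$

This is at least $-1$ for $u=1$. For $u=0.1$, we have $\psi(e)-0.1e=0.9\,e\,P(U=1\mid\epsilon_1=e)$. On $|e|\le2$, this probability exceeds $0.82$ and the $\mathrm N(0,10)$ density exceeds $0.103$. The expression therefore exceeds $0.81\cdot0.82^2\cdot0.103\cdot16/3-0.1>0.19$.

With $\gamma_0=3$, about 1.8% of the outcomes are missing, and (4) gives

$$
J_s-J\ge0.1\cdot0.19\,\Phi(-3/\sqrt{10})-0.9\,\Phi(-3)>0.002 .
$$

The guaranteed gain is small, but it occurs at ordinary parameter values.

### 5.2 Rare inliers

Table 1 gives the limiting ratio in Theorem 3 for a model without covariates.

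*Table 1. Limit of $\mathcal I_s/\mathcal I_c$, with deletion completely at random for comparison.*

| Missing rate | Random deletion | SLcn, $\rho=0$ | SLcn, $\rho=0.6$ |
|---|---|---|---|
| 10% | 0.90 | 1.11 | 1.06 |
| 25% | 0.75 | 1.33 | 1.25 |
| 40% | 0.60 | 1.67 | 1.60 |

Take $\rho=0.6$, a missing rate of 25% and $r=0.9$. The threshold for $b$ in Theorem 4 is $0.40$ for the complete sample and about $0.32$ for the selected one. At $b=0.36$, the exponents are $\kappa_c=0.5$ and $\kappa_s=0.9$.

## 6 Conclusions

When one latent scale governs both equations of a Heckman model, the selected sample can be more informative than the complete one. The information is at most doubled, and the SLcn model with inliers approaches this limit. A bounded gain is enough to carry a sample across the threshold for locating the inliers, and so to change the rate of convergence.

The large gains proved here require rare and highly concentrated inliers, and the rate advantage occupies a range of $b$ whose endpoints differ by a factor below 2. We have not determined the best constant for $\nu_1\le1/2$, or the behavior exactly at the thresholds of Theorem 4.

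## Appendix A

**Proof of Proposition 1.** Under $Q_\theta$, given $w$ and $C=1$, the outcome is distributed as $x^\top\beta+\rho\omega V+\omega\sqrt{1-\rho^2}\,N$. Here $N$ is standard normal, and $V$ is an independent standard normal variable conditioned to exceed $-t$. Since $\log\mathrm E[e^{aV}]=a^2/2+\log\Phi(t+a)-\log\Phi(t)$, the first three cumulants of the outcome are

$$
c_1=x^\top\beta+\rho\omega\lambda(t),\qquad c_2=\omega^2+(\rho\omega)^2\lambda'(t),\qquad c_3=(\rho\omega)^3\lambda''(t).
$$

We use the inequalities $-1<\lambda'<0$ and $\lambda''>0$ (Sampford, 1953).

*Regular case.* Suppose that the score vanishes in some direction. Then $\Phi(t)$, $c_1$, $c_2$ and $c_3$ have zero derivative in that direction for almost every $w$. From $\Phi(t)$, the derivative of $\delta$ is zero. From $c_3$ if $\rho\ne0$, and from $c_1$ otherwise, so is that of $\rho\omega$. Then $c_1$ and $c_2$ give the same for $\beta$ and $\omega$. The information matrix is therefore nonsingular.

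Let $m$ be the score at $\theta_0$, truncated at a level so high that the continuously differentiable map $\theta\mapsto\int m\,dQ_\theta$ has a nonsingular derivative at $\theta_0$. The sample mean of $m$ equals $\int m\,dQ_\theta+O(\eta)+O_P(n^{-1/2})$ uniformly. Inverting the map locally proves (i). For (ii), change only $\beta$ and use the local boundedness of the Fisher information.

*Singular case.* Here $t=\Phi^{-1}\{Q_\theta(C=1)\}$ and $\beta=c_1-\lambda(t)\{c_3/\lambda''(t)\}^{1/3}$. The sample versions of $t$, $c_1$ and $c_3$ have errors $O(\eta)+O_P(n^{-1/2})$ uniformly. The cube root is Hölder continuous of order $1/3$, which proves (i).

For (ii), choose $\rho\omega=-u/\lambda(t)$ and $\omega^2=\omega_0^2-(\rho\omega)^2\lambda'(t)$. This keeps $\Phi(t)$, $c_1$ and $c_2$ fixed. The standardized selected outcome is $c\tilde V+\sqrt{1-c^2}\,N$, where $\tilde V$ is $V$ standardized and $c=O(|u|)$. By Mehler's formula for the Hermite polynomials $\mathrm{He}_j$, its $\chi^2$ divergence from $\mathrm N(0,1)$ is

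$$
\sum_{j\ge3}c^{2j}\,\{\mathrm E[\mathrm{He}_j(\tilde V)]\}^2/j!\,.
$$

The same formula gives, for small $a>0$,

$$
\sum_{j\ge0}a^j\,\mathrm E[\mathrm{He}_j(\tilde V)^2]/j!=(1-a^2)^{-1/2}\,\mathrm E\big[e^{a\tilde V^2/(1+a)}\big]<\infty .
$$

Hence the divergence, which bounds $H^2$, is $O(c^6)$. ∎

In the next three proofs we take $\sigma=1$, by rescaling the outcome.

**Proof of Theorem 1.** Put $T=U\epsilon_1=L_1+\rho L_2$. Because $x$ is a subvector of $w$, (2) shows that $(a^\top x)\mathrm E[L_2\mid\mathcal S]$ is a nuisance score. Therefore

$$
a^\top\mathcal I_sa\le\mathrm E\big[(a^\top x)^2\,\mathrm E[T\mid\mathcal S]^2\big]\le\mathrm E\big[(a^\top x)^2\,\mathrm E[T\mid w,\epsilon_1,C]^2\big]. \tag{7}
$$

Let $\Delta=(w^\top\gamma+\rho\epsilon_1)/\sqrt{1-\rho^2}$. Given $(w,\epsilon_1,U)$, the event $C=I(\Delta\ge0)$ has probability $\Phi(\sqrt U|\Delta|)$. Define

$$
A=\mathrm E[\Phi(\sqrt U|\Delta|)\mid w,\epsilon_1],\qquad B=\frac{\mathrm E[U\,\Phi(\sqrt U|\Delta|)\mid w,\epsilon_1]}{\bar u(\epsilon_1)} .
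$$

Nondecreasing functions of $U$ have nonnegative covariance, so $1/2\le A\le B<1$. By (1), $\mathrm E[T\mid w,\epsilon_1,C]$ equals $\psi B/A$ on that event and $\psi(1-B)/(1-A)$ off it. Its second moment given $(w,\epsilon_1)$ is

$$
\psi^2\left\{\frac{B^2}{A}+\frac{(1-B)^2}{1-A}\right\}=\psi^2+\frac{\psi^2(B-A)^2}{A(1-A)}\le\frac{\psi^2}{A}\le2\psi^2 . \tag{8}
$$

With (7), this proves the general bound. In the SLn model $A=B$, which gives the constant 1.

In the SLcn model, let $\mathcal P=P(U=\nu_2\mid\epsilon_1)$ and $h=\Phi(|\Delta|)-\Phi(\sqrt{\nu_2}|\Delta|)\le1/2$. Then

$$
\psi(B-A)=\epsilon_1(1-\nu_2)\mathcal P(1-\mathcal P)h,\qquad 1-A\ge\mathcal Ph,\qquad A\ge(2-\mathcal P)h .
$$

The excess over $\psi^2$ in (8) is thus at most

$$
\epsilon_1^2\,\frac{(1-\mathcal P)^2\,\mathcal P}{2-\mathcal P}\le(3-2\sqrt2)\,\epsilon_1^2(1-\mathcal P).
$$

The right side does not involve $w$ and has mean $(3-2\sqrt2)(1-\nu_1)$. If $\nu_1\le1/2$, then

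$$
J\ge(\mathrm E|\psi|)^2=4f(0)^2\ge 2(1-\nu_1)^2/\pi\ge(1-\nu_1)/\pi .
$$

Since $(3-2\sqrt2)\pi<3/5$, the constant $8/5$ follows. ∎

**Proof of Proposition 2.** Let $\chi=\mu+C(\psi-\mu)$, which is a function of $\mathcal S$. The variable $D$ is centered and independent of $(U,\epsilon,C)$. All scores except those for the two coefficients of $D$ are functions of $(C,C\epsilon_1)$, so they are orthogonal to $D\chi$.

Given $(U,\epsilon_1)$, the variable $L_2$ is minus the logarithmic derivative of the conditional density of $\epsilon_2$. Hence $\mathrm E[CL_2\mid U,\epsilon_1]$ is that density at $-\gamma_0$, and

$$
\mathrm E[\chi L_2]=f(\gamma_0)\,\mathrm E[\psi-\mu\mid\epsilon_2=-\gamma_0]=0 .
$$

By (2), $D\chi$ is therefore orthogonal to every nuisance score. Gaussian integration by parts given $(U,\epsilon_2)$ shows that its inner product with the score of interest is $\mathrm E[\chi L_1]=\mathrm E[C\psi']$. Applying $\mathrm E[R^2]\ge2\mathrm E[RD\chi]-\mathrm E[\chi^2]$ to the efficient score $R$ gives

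$$
J_s\ge2\mathrm E[C\psi']-\mathrm E[C\psi^2]-P(C=0)\mu^2 .
$$

Subtracting $J=2\mathrm E[\psi']-\mathrm E[\psi^2]$ yields (4). ∎

**Proof of Theorem 2.**

*Part (i), with $\rho=0$ and $\nu_2\ge1/2$.* By symmetry, $\mathrm E[T\mid w,C=0]=0$. Fix $w$, and let $m_1(e)$ and $m_2(e)$ be the subdensities of $\epsilon_1$ on $\{C=1,U=1\}$ and $\{C=1,U=\nu_2\}$. Then

$$
\mathrm E\big[\mathrm E[T\mid\mathcal S]^2\mid w\big]=\int e^2F(m_1,m_2)\,de,\qquad F(m_1,m_2)=\frac{(m_1+\nu_2m_2)^2}{m_1+m_2}.
$$

Dropping the restriction $C=1$ increases $m_1$ and $m_2$ and turns the integral into $J$. With $v=(m_1+\nu_2m_2)/(m_1+m_2)\le1$, the partial derivatives of $F$ are $v(2-v)$ and $v(2\nu_2-v)$. Both are nonnegative, so the first inequality in (7) gives $\mathcal I_s\preceq\mathcal I_c$.

In the other two cases of part (i) we use the two-arm design. By (1), $\psi'\le1$, so by (4) it suffices to obtain $\mathrm E[\psi^2\mid C=0]-\mu^2>2$.

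*Part (i), with $\rho=0$ and $\nu_2<1/2$.* Here $\mu=0$, and $\epsilon_1$ is independent of $C$ given $U$. As $\nu_1\to0$, $\psi(e)\to e$ with $|\psi(e)|\le|e|$, so $\mathrm E[\psi^2\mid U=\nu_2]\to1/\nu_2>2$. Fix $\nu_1$ for which this expectation exceeds 2. The claim follows because $P(U=\nu_2\mid C=0)\to1$ as $\gamma_0\to\infty$.

*Part (i), with $\rho\ne0$.* Let $\gamma_0\to\infty$, and choose $\nu_1$ so that

$$
\frac{1-\nu_1}{\nu_1\sqrt{\nu_2}}=\exp\{(1-\nu_2)\rho^2\gamma_0^2/2\}.
$$

For $j=1,2$, the odds of $U=1$ given $\epsilon_j=e$ are then

$$
\exp\{(1-\nu_2)(\rho^2\gamma_0^2-e^2)/2\}. \tag{9}
$$

Condition either on $\epsilon_2=-\gamma_0$ or on $\epsilon_2\le-\gamma_0$. In both cases $P(U=\nu_2)\to1$ by (9), and $\epsilon_2+\gamma_0\to0$ in $L^2$. Hence $\epsilon_1+\rho\gamma_0$ is bounded in $L^2$ and converges in law to $\mathrm N(0,(1-\rho^2)/\nu_2)$.

By (9) with $j=1$, $\bar u(\epsilon_1)$ converges in law to the uniform distribution on $\{\nu_2,1\}$. Moreover, $\psi/\gamma_0+\rho\bar u(\epsilon_1)\to0$ in $L^2$. These statements hold under both conditionings, so

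$$
\gamma_0^{-2}\left\{\mathrm E[\psi^2\mid C=0]-\mu^2\right\}\to\rho^2(1-\nu_2)^2/4>0 .
$$

*Part (ii).* Again $\mu=0$. Let $m(u)=\mathrm E[\psi^2\mid U=u]$. Integration by parts and the Cauchy–Schwarz inequality give $\mathrm E[\psi'\mid U=u]\le\sqrt{u\,m(u)}$. By (4),

$$
J_s-J\ge\mathrm E[\Phi(-\gamma_0\sqrt U)\,h(U)],\qquad h(u)=m(u)-2\sqrt{u\,m(u)}\ge-u .
$$

For $u\le1$, comparing the normal densities gives $m(u)\ge\sqrt u\,m(1)$. Hence $h>0$ on some interval $(0,2u_0]$, and

$$
J_s-J\ge\Phi(-\gamma_0\sqrt{u_0})\,\mathrm E[h(U)I(U\le u_0)]-\Phi(-\gamma_0\sqrt{2u_0})\,\mathrm E[U].
$$

This is positive for all large $\gamma_0$. ∎

The last two proofs are written for the selected sample. For the complete sample, set $C=1$, replace the selection probabilities and $\Gamma$ by 1, omit $\delta$ and $\rho$, and take $\alpha=1/2$ with $\tilde\beta$ the least squares estimator.

We use two bounds that follow from (3), the inequality $\Phi(a/s)\le2\Phi(a)$ and the boundedness of $w$:

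$$
g_{\theta,s}/g_\theta\le2/s,\qquad\qquad 1/g_\theta\le\begin{cases}K\exp(Ke^2),&C=1,\\ K,&C=0.\end{cases} \tag{10}
$$

**Proof of Theorem 3.** Rescale so that the true $\omega$ is 1. Use $(\delta,\omega,\rho,\eta,\sigma)$ as nuisance parameters, where $\sigma=\omega s$. This does not change the span of the nuisance scores.

Let $\bar g=(1-\eta)g_\theta+\eta g_{\theta,s}$. By (10), $\bar g/g_\theta\to1$ uniformly. Thus, up to a factor $1+o(1)$ in its quadratic form, the information matrix is the Gram matrix of the derivatives of $\bar g$ for the inner product $\langle h_1,h_2\rangle=\int h_1h_2/g_\theta$. This integral includes the expectation over $w$.

Consider the terms in the first derivatives of $g_{\theta,s}$ in which the derivative falls on $\Phi$. On $C=0$ they are $O(1/s)$. On $C=1$, the inequality $z^2+\zeta^2\ge\max(z^2,t^2/s^2)$ bounds them by

$$
Ks^{-2}\exp\{-(z^2+t^2/s^2)/5\}.
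$$

By (10) and Condition 1, this has squared norm at most $Ks^{-3}\mathrm E[\exp\{-2t^2/(5s^2)\}]=O(s^{-2})$. All these terms therefore have norm $O(1/s)$.

For a polynomial $k$ in $z$ whose coefficients are bounded functions of $w$, put $[k]=Cs^{-1/2}k\,\phi(z)\Phi(\zeta)$. Since $\eta/s\to0$ and $s^{3/2}/\eta\to0$, we have, in norm,

$$
\begin{aligned}
\partial_{(\delta,\omega,\rho)}\bar g&=\partial_{(\delta,\omega,\rho)}g_\theta+o(1), &\qquad s^{1/2}\,\partial_\eta\bar g&=[1]+o(1),\\
\eta^{-1}s^{3/2}\,\partial_\sigma\bar g&=[z^2-1]+o(1), & \eta^{-1}s^{3/2}\,\partial_\beta\bar g&=[xz]+o(1).
\end{aligned}
$$

Substituting $e=sz$ and using dominated convergence gives

$$
\langle[k_1],[k_2]\rangle\to\frac1{\phi(0)}\,\mathrm E\left[\Gamma(w)\int k_1k_2\,\phi^2\,dz\right]. \tag{11}
$$

Each $[k]$ is bounded in norm and tends to zero almost everywhere, so it tends to zero weakly. Together with parity in $z$, this shows that the normalized Gram matrix has a block diagonal limit. The blocks correspond to $\beta$, $(\eta,\sigma)$ and $(\delta,\omega,\rho)$.

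The first block is $\mathrm E[\Gamma xx^\top]/(2\sqrt2)$, because $\int z^2\phi^2=\phi(0)/(2\sqrt2)$. The second is nonsingular because $G>0$.

For the third, suppose that a linear combination of the SLn scores for $(\delta,\omega,\rho)$ vanishes. Only the score for $\delta$ is nonzero on $C=0$, so its coefficients vanish. On $C=1$, let $|e|\to\infty$ with $\rho e\ge0$. The score for $\omega$ is asymptotic to $e^2$, while the score for $\rho$ is $O(|e|)$ and is not identically zero. So the other two coefficients vanish, and this block is nonsingular too.

The Schur complement for $\beta$ therefore converges to the first block. ∎

**Proof of Theorem 4.** Let $\vartheta_0=(\theta_0,b_0,r_0)$ be the point in question, and let $\Gamma$ and $G$ be evaluated there. Under (6), $\eta/s\to0$ and $\eta=o(n^{-1/2})$. Proposition 1(i) gives $\kappa_s\ge\alpha$. Write $Q_0=Q_{\theta_0}$, with expectation $\mathrm E_0$.

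*Step 1: $\kappa_s\le r_0$.* Let $c>r_0$, and shift only $\beta_0$ by a vector $u$ of length $3n^{-c}$. By convexity of $H^2$, shifting the typical component costs $O(\|u\|^2)=o(1/n)$.

By (3) and (10), $\int\|\partial_\beta g_{\theta,s}\|^2/g_{\theta_0}=O(s^{-3})$ uniformly for $\beta$ near $\beta_0$. Bounding $H^2$ by the $\chi^2$ divergence, shifting the inlier component costs

$$
O(\eta^2s^{-3}\|u\|^2)=O(n^{-1-2(c-r_0)}\log n)=o(1/n).
$$

The two $n$-fold laws thus merge in total variation, and the error $n^{-c}$ is unattainable.

*Step 2: if $Gb_0<p(r_0-\alpha)$, then $\kappa_s\le\alpha$.* We use a truncated second moment, following Ingster (1997). Given $c>\alpha$, choose $\xi>0$ with $\alpha+\xi<c$ and

$$
Gb_0<m:=p(r_0-\alpha-2\xi).
$$

Let $\mathcal U_\pm$ be the points of the lattice $n^{-r_0+\xi}\mathbb Z^p$ in the cubes $\pm n^{-\alpha-\xi}[1,2]^p$. Each set has $M\sim n^m$ points. For such $u$, take $\theta(u)$ from Proposition 1(ii), keep $(b_0,r_0)$ fixed, and set

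$$
P_u=(1-\eta)Q_{\theta(u)}+\eta Q_{\theta(u),s},\qquad P_u'=(1-\eta)Q_0+\eta Q_{\theta(u),s}.
$$

By convexity, $H^2(P_u,P_u')=O(n^{-1-\xi/\alpha})$. Their $n$-fold products therefore merge in total variation. This and all the estimates below are uniform in $u$.

Write $dP_u'/dQ_0=1+q_u$, where $q_u=\eta(\ell_u-1)$ and $\ell_u=g_{\theta(u),s}/g_{\theta_0}$. By (10), $\ell_u\le K$ on $C=0$. On $C=1$, with $e=y-x^\top\beta_0$ and $n$ large,

$$
\ell_u\le Ks^{-1}\exp\{-(e-x^\top u)^2/(4\omega_0^2s^2)\}. \tag{12}
$$

In particular, $\sup|q_u|\to0$. The substitution $e=x^\top u+\omega(u)sz$ gives, as in (11), $s\,\mathrm E_0[\ell_u^2]\to G\int\phi^2/\phi(0)=G/\sqrt2$. By (6),

$$
n\,\mathrm E_0[q_u^2]=\{2Gb_0+o(1)\}\log n . \tag{13}
$$

For $u\ne u'$ we have $\|u-u'\|/s\ge n^\xi$. Hence (12) and Condition 2 give

$$
n\,\mathrm E_0[q_uq_{u'}]\le Kn\eta^2+K(\log n)\,\mathrm E\left[\exp\left\{-\frac{(x^\top(u-u'))^2}{8\omega_0^2s^2}\right\}\right]=o(1), \tag{14}
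$$

because the last expectation is $O(n^{-d\xi/2})$.

Let $\Lambda_u=\prod_{i=1}^n\{1+q_u(\mathcal S_i)\}$. Under sampling from $P'_u$, (13) shows that $\log\Lambda_u$ has variance $O(\log n)$ and mean

$$
n\,\mathrm E_0[(1+q_u)\log(1+q_u)]=\{Gb_0+o(1)\}\log n .
$$

Fix $m'\in(Gb_0,m)$. Let $\tilde\Lambda$ be the average of $\Lambda_uI(\Lambda_u\le n^{m'})$ over either set $\mathcal U_\pm$. Chebyshev's inequality gives $\mathrm E_0[\tilde\Lambda]\to1$, and (14) gives

$$
\mathrm E_0[\tilde\Lambda^2]\le n^{m'}/M+\max_{u\ne u'}\big(1+\mathrm E_0[q_uq_{u'}]\big)^n\le1+o(1).
$$

Thus $\tilde\Lambda\to1$ in $L^2$. The untruncated average is at least $\tilde\Lambda$ and has mean 1, so it tends to 1 in $L^1$.

The uniform mixtures of $P_u^{\otimes n}$ over $\mathcal U_+$ and over $\mathcal U_-$ therefore both merge with $Q_0^{\otimes n}$. An estimator with error $n^{-c}$ would separate them by the sign of the first coordinate of $\hat\beta-\beta_0$, which is impossible.

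*Step 3: if $Gb_0>p(r_0-\alpha)$, then $\kappa_s\ge r_0$.* Smooth compactly supported functions with integral zero are dense in $L^2(\mathbb R)$. We can therefore choose such a function $k$, with $\varrho=\int k\phi/(\|k\|_2\|\phi\|_2)$ close to 1, and an arbitrarily small $\xi>0$, so that

$$
m:=p(r_0-\alpha+3\xi)+3\xi<\varrho^2Gb_0,\qquad \xi<\min(\alpha,\ r_0-\tfrac12,\ 1-r_0).
$$

Consider the grid of pairs $(\beta^*,h)\in n^{-r_0-2\xi}\mathbb Z^{p+1}$ with $n^{-r_0-\xi}\le h\le n^{-r_0+\xi}$. Define

$$
W(\beta^*,h)=\frac1{\sqrt{nh}}\sum_{i=1}^nC_i\,\Gamma(w_i)\,k\!\left(\frac{Y_{1i}-x_i^\top\beta^*}{h}\right).
$$

Let $(\hat\beta,\hat h)$ maximize $W$ over the grid points with $\|\beta^*-\tilde\beta\|\le n^{-\alpha+\xi}$.

Let the true $\vartheta$ lie in a small neighborhood $\mathcal N$ on which $|r-r_0|\le\xi/2$. With probability tending to 1 uniformly, the search region contains the grid point nearest to $(\beta,\omega s)$ and lies within $\|\beta^*-\beta\|\le2n^{-\alpha+\xi}$. We restrict attention to the latter set, which is nonrandom and has $O(n^m)$ grid points. Below, $\approx$ means that the ratio of the two sides can be made uniformly as close to 1 as desired, by shrinking $\mathcal N$ and then taking $n$ large.

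By (10), the sampling density is $\{1+o(1)\}g_\theta$. Hence

$$
\mathrm{Var}(W)\le h^{-1}\mathrm E\left[C\,\Gamma^2\,k^2\!\left(\frac{Y_1-x^\top\beta^*}{h}\right)\right]\approx v:=\frac{G\,\phi(0)\,\|k\|_2^2}{\omega_0}.
$$

Since $\int k=0$ and $g_\theta$ is Lipschitz in $e$, the typical units contribute $O(n^{1/2}h^{3/2})=o(1)$ to $\mathrm E[W]$. The inliers contribute

$$
\eta\sqrt{n/h}\ \mathrm E\left[\Gamma(w)\int k\!\left(\frac{\omega sz-x^\top(\beta^*-\beta)}{h}\right)\phi(z)\Phi(\zeta)\,dz\right]. \tag{15}
$$

At the nearest grid point, $h/(\omega s)\to1$ and $(\beta^*-\beta)/h\to0$. Also, $\Phi(\zeta)\to1$ whenever $w^\top\delta>w^\top\delta_0/2>0$. The other values of $w$ with $\Gamma(w)>0$ have a probability that vanishes as $\mathcal N$ shrinks. At this point, therefore,

$$
\mathrm E[W]\approx\eta\sqrt{\frac{n}{\omega s}}\;G\int k\phi\ \approx\ \sqrt{2v\,\varrho^2Gb_0\log n}. \tag{16}
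$$

Call a grid point *far* if $\|\beta^*-\beta\|>n^{-r_0+3\xi}$. The inner integral in (15) is always at most $K\min(1,h/s)\le K\sqrt{h/s}$ in absolute value. It is smaller than every power of $1/n$ unless $|x^\top(\beta^*-\beta)|\le n^{-r_0+2\xi}$. At a far point, Condition 2 gives that event probability $O(n^{-d\xi})$. Thus (15) is $O(n^{-d\xi}\sqrt{\log n})$, and $\mathrm E[W]=o(1)$.

Fix $m<m''<m'<\varrho^2Gb_0$. The summands of $W$ are $O(n^{-(1-r_0-\xi)/2})$. For $\mathcal N$ small and $n$ large, Bernstein's inequality gives, at each far point,

$$
P\big(W>\sqrt{2vm'\log n}\big)\le n^{-m''}.
$$

By a union bound, no far point exceeds this level with probability tending to 1. By (16) and Chebyshev's inequality, the nearest point does exceed it with probability tending to 1. Hence $\|\hat\beta-\beta\|\le n^{-r_0+3\xi}$ with probability tending to 1, uniformly on $\mathcal N$. Since $\xi$ was arbitrarily small, $\kappa_s\ge r_0$. ∎
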